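# Size Constraints and the 1/2 Barrier in Monotone $k$-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone $k$-submodular function can be maximized within a factor of $1/2$ under a single size budget. We ask whether this factor survives when different labels draw on different budgets. We first show that it does not if each budget is shared by a group of labels, a model that contains both the total and the individual size constraints. Even when all budgets equal $B$, beating $1/2-\Omega(1/B^2)$ requires exponentially many evaluations, whereas $1/2-O(\log B/B)$ is attainable. We then show that budgets on single labels behave differently. For arbitrary individual budgets, a polynomial-time algorithm attains the optimal factor $1/2$, up to $\epsilon$, against every solution that avoids $O(\epsilon^{-7})$ exceptional elements per label. Our lower bound rules out the analogous guarantee for groups. The algorithm rests on an almost lossless rounding of fractional bipartite matchings with small entries.

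## 1 Introduction

Many selection tasks ask both which items to take and which of $k$ roles to give them. Monotone $k$-submodular functions model such tasks when returns are diminishing. Usually, roles consume different resources, and several roles may consume the same one.

**Influence maximization:** A company has $B_j$ free samples of its $j$-th product. Each sample can be sent with one of several messages, and a person receives at most one sample.

**Sensor placement:** There are $B_j$ sensors of the $j$-th kind. Each sensor can run in one of several modes, and a location holds at most one sensor.

In both examples, the labels are partitioned into groups $L_1,\dots,L_m$, and at most $B_j$ elements may receive a label in $L_j$. We call this the *group size constraint*. Ohsaka and Yoshida [12] studied its two extremes. For one group (the *total size constraint*) they obtained the asymptotically optimal ratio $1/2$. For singleton groups (the *individual size constraint*) they obtained $1/3$, and asked for the correct ratio.

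The natural guess is $1/2$ in all cases. This ratio is attainable, up to $\epsilon$, under a matroid or a fixed number of knapsacks on the selected elements [13, 15]. It is also attainable under the group size constraint whenever the objective extends to a monotone submodular function of element-label pairs [10].

**Our contributions:** We refute this guess for groups and prove a relaxed form of it for singletons. To compare the two results, we let an algorithm output, besides its solution $\boldsymbol s$, a set $D$ of *exceptional* element-label pairs. The algorithm has *$r$ exceptions* if $D$ contains at most $r$ pairs for each group. Let $\mathrm{OPT}(D)$ be the best value of a feasible solution avoiding $D$, and let $\mathrm{OPT}=\mathrm{OPT}(\emptyset)$. Ordinary approximation is the case $r=0$.

- For the group size constraint with all budgets equal to $B$, no algorithm with subexponentially many evaluations beats $1/2-\Omega(1/B^2)$. This holds for every $B\ge1$, and even with any constant number of exceptions (Theorem 4.2). Conversely, $1/2-O(\log B/B)$ is attainable without exceptions (Theorem 4.1).
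- For the individual size constraint, with any $k$ and any budgets, we obtain $\mathbf E[f(\boldsymbol s)]\ge\frac12\mathbf E[\mathrm{OPT}(D)]-\epsilon\,\mathrm{OPT}$ with $O(\epsilon^{-7})$ exceptions (Theorem 3.1).

We do not settle the question of [12] for small individual budgets without exceptions. Theorem 4.2 does show that a proof of $1/2$ there must distinguish a label from a group of labels. The usual greedy exchange, matroid intersection and contention resolution arguments make no such distinction.

**Related work:** Iwata *et al.* [9] gave a $\frac{k}{2k-1}$-approximation without constraints and ruled out ratios above $\frac{k+1}{2k}$. Chen [4] recently proved that their algorithm is optimal. To our knowledge, no bound below $1/2$ was known for monotone objectives under size constraints. Our instance perturbs a function of the type used in [9], and we use the indistinguishability argument of [7].

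For arbitrary individual budgets, $1/3$ is the best published ratio we know of; see [11] for faster algorithms. Zhou *et al.* [15] adapted continuous greedy [1] to $k$-submodular functions, and Section 3.1 follows their approach. See [5] for recent work on a fixed number of knapsacks. General contention resolution [3] loses a constant factor when budgets are small. Our rounding uses selection probabilities familiar from online matching [6], and its new feature is that it preserves a nonlinear objective.

**Organization:** Section 2 fixes notation. Section 3 treats individual budgets and Section 4 treats group budgets. Section 5 lists what remains open.

## 2 Preliminaries

Let $|V|=n$. We identify $\boldsymbol s\in\{0,1,\dots,k\}^V$ with the set of *pairs* $(e,\boldsymbol s(e))$ with $\boldsymbol s(e)\ne0$. An element is *free* if it occurs in no pair. Let $\boldsymbol s\sqcap\boldsymbol t$ be the intersection, and let $\boldsymbol s\sqcup\boldsymbol t$ be the union with all doubly labeled elements removed. A function $f$ is *$k$-submodular* if $f(\boldsymbol s)+f(\boldsymbol t)\ge f(\boldsymbol s\sqcap\boldsymbol t)+f(\boldsymbol s\sqcup\boldsymbol t)$ always holds. For a pair $a$ whose element is free, put $\Delta_af(\boldsymbol s)=f(\boldsymbol s+a)-f(\boldsymbol s)$. The function is *monotone* if these differences are non-negative.

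**Theorem 2.1** (Ward and Živný [14], monotone case)**.** *A monotone function $f$ is $k$-submodular if and only if $\Delta_a\Delta_bf(\boldsymbol s)\le0$ for all $\boldsymbol s$ and all pairs $a,b$ on distinct free elements.*

We access $f$ by a value oracle. Without loss of generality, $f(\boldsymbol 0)=0$ and $1\le B_j\le n$. In particular, all marginals lie in $[0,\mathrm{OPT}]$.

Given an order on the pairs of $\boldsymbol s$, the *gain* of a pair is its marginal over its predecessors. By Theorem 2.1, deleting pairs costs at most the sum of their gains. Hence a random subset that contains each pair with probability at least $p$ has expected value at least $pf(\boldsymbol s)$.

For $x\in\mathbb R_+^{V\times[k]}$ with $\sum_ix_{ei}\le1$, let $F(x)$ be the expectation of $f$ when each $e$ independently takes label $i$ with probability $x_{ei}$. The derivative $\partial_{ei}F(x)$ is the expected marginal of $(e,i)$ over the other elements' choices. All second derivatives lie in $[-\mathrm{OPT},0]$, so $F$ is concave along non-negative directions.

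## 3 Maximization with Individual Budgets

In this section, the constraint is that at most $B_i$ elements receive label $i$. We show the following:

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and $r=2(10/\epsilon)^7$. There is a randomized algorithm with $r$ exceptions, running in time polynomial in $n$, $k$ and $1/\epsilon$, whose output is feasible and satisfies*
$$\mathbf E[f(\boldsymbol s)]\ge\tfrac12\mathbf E[\mathrm{OPT}(D)]-\epsilon\,\mathrm{OPT}.$$
*Labels with $B_i\ge r$ have no exceptional pairs.*

The factor $1/2$ cannot be raised for general $k$, because the case $B_i=n\ge r$ is the unconstrained problem [9].

### 3.1 A fractional greedy algorithm

Algorithm 1 is stated for groups so that we can reuse it. Line 4 is a bipartite $b$-matching computation.

---
**Algorithm 1** $k$-Fractional-Greedy

**Input:** $f$, groups and budgets, an integer $T$, a time $t\le1$ with $tT\in\mathbb Z_+$, and $\delta\in(0,\infty]$.
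**Output:** a fractional vector $x$ and a set $D$ of pairs.

1: $x\leftarrow0$ and $D\leftarrow\emptyset$.
2: **repeat** $tT$ times
3: $\quad$ Estimate $\nabla F(x)$ by sampling.
4: $\quad$ $\boldsymbol v\leftarrow$ a feasible solution avoiding $D$ with maximum estimated weight.
5: $\quad$ $x\leftarrow x+\boldsymbol v/T$ and $D\leftarrow\{(e,i)\mid i\in L_j,\ x_{ei}>\delta B_j/2\}$.
6: **return** $x,D$.

---

**Lemma 3.2.** *With polynomially many samples, the following holds with probability at least $1-1/T$. For every feasible $\boldsymbol o$ avoiding the final $D$,*
$$F(x)\ge(t-t^2/2)f(\boldsymbol o)-5n^2\,\mathrm{OPT}/T.$$

*Proof.* By Hoeffding's inequality, we may assume that all estimates have error at most $\mathrm{OPT}/T$. Let $x^{(j)}$ be the vector after $j$ iterations, and put
$$F_j=F(x^{(j)}),\qquad H_j=F\big(x^{(j)}+(1-j/T)\boldsymbol o\big),\qquad\kappa=3n^2\,\mathrm{OPT}/T^2.$$
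Since $D$ only grows, $\boldsymbol o$ is a candidate in every iteration. Concavity along $\boldsymbol o$, monotonicity, and the bound on second derivatives give
$$F_{j+1}\ge F_j+\frac{H_j-F_j}{T-j}-\kappa,\qquad H_{j+1}\ge H_j-\frac{H_j-F_j}{T-j}.$$
Thus $F_j+H_j\ge f(\boldsymbol o)-T\kappa$. Let $E_j=f(\boldsymbol o)-T\kappa-2F_j$, so that $E_j\le H_j-F_j$. Then $E_{j+1}\le(1-\frac2{T-j})E_j+2\kappa$. Induction yields $E_j\le(1-j/T)^2f(\boldsymbol o)+2j\kappa$ for $j<T$. Finally, $E_T\le0$ because $H_T=F_T$. $\square$

### 3.2 An almost lossless rounding algorithm

**Theorem 3.3.** *Suppose that $\sum_ix_{ei}\le1$, $\sum_ex_{ei}\le B_i$, and $0\le x_{ei}\le\delta B_i$ for all $e$ and $i$. In polynomial time, and without evaluating $f$, we can sample a feasible $\boldsymbol s$ with $\mathbf E[f(\boldsymbol s)]\ge(1-10\delta^{1/7})F(x)$.*

Split label $i$ into $B_i$ interchangeable labels, and divide $x_{ei}$ equally among them. This preserves $F(x)$, so we may assume that $B_i=1$ and $x_{ei}\le\delta$. Put $\beta=\delta^{1/7}$. We may also assume that $\beta\le1/10$.

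---
**Algorithm 2** $k$-Sweep-Rounding

**Input:** a fractional matching $x$ with entries at most $\beta^7$.
**Output:** a vector $\boldsymbol s$ that uses each label at most once.

1: Reserve each label independently with probability $\beta$.
2: Each $e$ independently takes a reserved label $i$ with probability $\beta x_{ei}$. Call the result $\boldsymbol b$.
3: $\boldsymbol s\leftarrow\boldsymbol b$. Mark the pairs of $\boldsymbol b$ whose label occurs more than once.
4: Let $x'=(1-\beta)x$ on unreserved labels and $x'=0$ on reserved labels.
5: **for** $i=1$ to $k$ **do**
6: $\quad$ $p_e\leftarrow x'_{ei}/(1-\sum_{l<i}x'_{el})$ for each free $e$, and $\Lambda_i\leftarrow\sum_{e\text{ free}}p_e$.
7: $\quad$ **if** $\Lambda_i\le1$ **then** give label $i$ to at most one free element, choosing $e$ with probability $p_e$.
8: $\quad$ **else** give label $i$ to each free $e$ independently with probability $p_e$, and mark these pairs.
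9: **return** the unmarked pairs of $\boldsymbol s$.

---

Let $\boldsymbol s^{(i)}$ be the vector after the $i$-th iteration, including marked pairs, and let $\boldsymbol s^{(0)}=\boldsymbol b$. Note that $p_e\le x_{ei}/\beta\le\delta/\beta$.

**Lemma 3.4.** $\mathbf E[f(\boldsymbol s^{(k)})]\ge(1-4\beta)F(x)$.

*Proof.* Let $Y^{(i)}$ be the pairs that would be added to $\boldsymbol s^{(i)}$ if all later iterations used Line 8. Given $\boldsymbol s^{(i)}$, its coordinates are independent, and each is zero with probability at least $\beta$. Put $\Phi_i=\mathbf E[f(\boldsymbol s^{(i)}\cup Y^{(i)})]$.

Given the reserved labels, $Y^{(0)}$ has a product distribution with marginals at least $(1-\beta)^2x_{ei}$ on unreserved labels. Hence $\Phi_0\ge(1-\beta)^3F(x)$.

Condition on the history before iteration $i$. If Line 8 is used, the potential does not change. Otherwise, let $g(\cdot)=f(\boldsymbol s^{(i-1)}\cup\cdot)$ and $a_e=(e,i)$. Sample the later choices $Y$ for all currently free elements. Independently, let $A$ contain each free $e$ with probability $p_e$. Write $Y_{-A}$ for $Y$ with the coordinates in $A$ set to zero. Line 7 gives the expected value
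$$\mathbf E[g(Y)]+\sum_ep_e\,\mathbf E\big[\Delta_{a_e}g(Y_{-e})-g(Y)+g(Y_{-e})\big].\tag{1}$$
Line 8 would give $\mathbf E[g(Y_{-A}\cup\{a_e\mid e\in A\})]$. By Theorem 2.1, this is at most
$$\mathbf E[g(Y)]+\sum_ep_e\,\mathbf E\big[\Delta_{a_e}g(Y_{-A-e})-g(Y)+g(Y_{-e})\big].\tag{2}$$
Indeed, a joint deletion costs at least the sum of the single deletions, and a joint insertion gains at most the sum of the single insertions.

Let $\nu_e=\Pr[Y(e)=0]\ge\beta$. In coordinate $e$, the $\chi^2$-divergence of $Y_{-A}$ from $Y$ is $p_e^2(1-\nu_e)/\nu_e$. Hence the total Kullback–Leibler divergence is at most $\sum_ep_e^2/\beta\le\delta/\beta^2$. By Pinsker's inequality, the total variation distance is at most $\beta$.

Since $0\le\Delta_{a_e}g\le\Delta_{a_e}g(\boldsymbol 0)$, expression (2) exceeds (1) by at most $\beta\sum_ep_e\Delta_{a_e}g(\boldsymbol 0)$. This is $\beta$ times the expected increase of $f$ in iteration $i$. Summing over $i$, we get $\Phi_0-\Phi_k\le\beta\Phi_k$. The lemma follows from $\Phi_k=\mathbf E[f(\boldsymbol s^{(k)})]$. $\square$

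**Lemma 3.5.** *Deleting the marked pairs costs at most $6\beta F(x)$ in expectation.*

*Proof.* Order the pairs of $\boldsymbol b$ by label, followed by the other pairs in order of insertion.

Let $\boldsymbol b^{<i}$ be the part of $\boldsymbol b$ with labels below $i$. It is independent of whether $i$ is reserved. Condition on $\boldsymbol b^{<i}$ and on a reserved set containing $i$. Each element free in $\boldsymbol b^{<i}$ then takes label $i$ independently with some probability $q_e\in[\beta x_{ei},2\beta x_{ei}]$. Put $Q=\sum_eq_e\Delta_{(e,i)}f(\boldsymbol b^{<i})$. As $\sum_eq_e\le2\beta$, the pairs with label $i$ have expected gain at least $Q/2$, and the marked ones have expected gain at most $2\beta Q$.

Since $\mathbf E[f(\boldsymbol b)]\le F(x)$, this has two consequences. The marked pairs of $\boldsymbol b$ cost at most $4\beta F(x)$, and
$$\mathbf E\sum_{e\text{ free in }\boldsymbol b}\ \sum_ix_{ei}\Delta_{(e,i)}f(\boldsymbol b)\le2F(x)/\beta^2.\tag{3}$$

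Now condition on Lines 1–2. An element free in $\boldsymbol b$ is still free before iteration $i$ with probability exactly $1-\sum_{l<i}x'_{el}$. Two free elements $e,e'$ both survive an iteration with probability at most $(1-p_e)(1-p_{e'})$. So the indicators of being free have non-positive covariances, and
$$\mathbf E[\Lambda_i]\le1-\beta,\qquad\mathrm{Var}[\Lambda_i]\le\sum_ep_ex'_{ei}\le\delta/\beta.$$
By Chebyshev's inequality, $\Pr[\Lambda_i>1]\le\delta/\beta^3$. Thus Line 8 marks $(e,i)$ with probability at most $\delta x_{ei}/\beta^4$. By (3), these pairs cost at most $2\delta F(x)/\beta^6=2\beta F(x)$. $\square$

The unmarked pairs use each label at most once, so Lemmas 3.4 and 3.5 prove Theorem 3.3.

*Proof of Theorem 3.1.* Run Algorithm 1 with $t=1$, $\delta=(\epsilon/10)^7$ and $T\ge\max\{2/\delta,12n^2/\epsilon\}$. An entry stops growing once it exceeds $\delta B_i/2$, so $x_{ei}\le\delta B_i$. Each label has at most $2/\delta=r$ exceptional pairs, and none if $B_i\ge r$. Apply Lemma 3.2 and Theorem 3.3. $\square$

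## 4 Maximization with Group Budgets

In this section, we consider the group size constraint with $B=\min_jB_j$. We show the following two theorems.

**Theorem 4.1.** *For $B\ge30$ and $\epsilon>0$, there is a randomized polynomial-time algorithm with expected ratio at least $\frac12-\frac{1+\ln B}{B}-\epsilon$.*

**Theorem 4.2.** *There is an absolute constant $\gamma>0$ with the following property. For all integers $B\ge1$ and $r\ge0$, there are $\gamma'>0$ and infinitely many $n$ such that every randomized algorithm with $r$ exceptions and at most $2^{\gamma'n}$ evaluations satisfies*
$$\mathbf E[f(\boldsymbol s)]\le\tfrac12\mathbf E[\mathrm{OPT}(D)]-\frac{\gamma}{B^2}\,\mathrm{OPT}$$
*on some instance with $n$ elements, $k=O(n)$ labels, $\mathrm{OPT}>0$, and all budgets equal to $B$. In particular, for $r=0$ its ratio is at most $1/2-\gamma/B^2$.*

### 4.1 An algorithm for large budgets

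*Proof of Theorem 4.1.* Let $t$ be $1-\sqrt{2\ln B/B}$, rounded down to a multiple of $1/T$. Then $t\ge1/2$ for large $T$. Run Algorithm 1 with $\delta=\infty$. Sample labels according to $x$, give the elements independent uniform times in $[0,1]$, and keep the first $B_j$ pairs in each group.

Fix $e$, a label $i\in L_j$ and a time $u$. Let $Y$ consist of the other elements' pairs that arrive before $u$, and let $Z$ count those in group $j$. We have $\mathbf 1[Z\ge B_j]\le t^{B_j-Z}$ and
$$\mathbf E[t^{B_j-Z}]\le\big(t\exp(1-t)\big)^{B_j}\le\exp\big(-B(1-t)^2/2\big)\le1/B.$$
Reweighting $Y$ by $t^{-Z}$ gives a product distribution in which each pair $(e',l)$ with $e'\neq e$ has probability at least $tux_{e'l}$. Therefore
$$\mathbf E\big[\Delta_{(e,i)}f(Y)\,\mathbf 1[Z\ge B_j]\big]\le\partial_{ei}F(tux)/B.$$
So the rejected pairs have expected gain at most $\frac1B\int_0^1\langle\nabla F(tux),x\rangle\,du\le2F(x)/B$. Lemma 3.2 completes the proof. $\square$

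### 4.2 A hard instance

We describe the case $B=1$ first. The idea is to start from a function in which the labelings that can be found have half the value of a hidden one. To this we add a small local reward for groups that are not used exactly once.

A complete feasible labeling collects no reward. Replacing some of its pairs by hidden pairs typically collects two units per replacement, one from an overused group and one from an emptied group. Leaving elements free loses at most $3/2$ units each. The surplus lets us push findable values below one half while preserving monotonicity. Replacements that cause no collisions are correlated with the hidden solution, and we handle them with a term that queries cannot see.

**The graph.** Let $d\ge512$ be a power of two, fixed below. We use the standard expansion of random regular bipartite graphs [8, Section 4.6]. There is $\alpha=\alpha(d)>0$ such that, for all large $m$, some simple $d$-regular bipartite graph with $m$ vertices per side has the following property: every set $Z$ of at most $\alpha m$ left vertices has at least $(d-3/2)|Z|$ neighbors.

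The left vertices are our elements, and the right vertices are our groups. Fix an integer $R\ge\max\{104,103/\alpha\}$ and put $N=m/R$. Let $\epsilon\le1/4$ be a small positive rational, and take $m$ so that $\epsilon N$ is an integer.

**Lemma 4.3.** *There is a random matching $M$ with $\mathbf E|M|\ge m-\epsilon N$ such that, for every fixed edge set $E'$,*
$$\Pr\big[\,|M\cap E'|>|E'|/d+\epsilon N\,\big]\le2^{-\Omega(m)}.$$

*Proof.* We use the merging idea of [2]. Partition the edges into $d$ perfect matchings, and merge them in pairs for $\log_2d$ rounds. The union of two matchings consists of paths and cycles. Delete at most a $2/Q$ fraction of its edges so that every component has at most $Q$ edges. In each component, keep the edges of one of the two matchings, chosen by an independent fair coin.

For a large constant $Q$, the expected size is as claimed. In each merge, the number of surviving $E'$-edges has mean at most the average over the two inputs. It is a sum of at most $2m$ independent terms in $[0,Q]$. Apply Hoeffding's inequality to each of the $d-1$ merges. $\square$

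Each group has $K=\lceil2R(r+1)/\epsilon\rceil$ labels. The hidden solution $\boldsymbol o$ gives each matched element an independent uniform label from its group in $M$. Our function ignores pairs whose element and group are not adjacent, so we disregard them. Call a pair *correct* if it belongs to $\boldsymbol o$, and *wrong* otherwise.

**Statistics.** For a vector $\boldsymbol s$, let $u_j$ be its number of pairs in group $j$, and let $h_j$ be the number of free neighbors of $j$. Each of the following quantities is divided by $N$:

- $h$, the number of free elements;
- $c$, the number of correct pairs;
- $W$, the sum $\sum_j\big(1-h_j-\mathbf 1[h_j=0,\ u_j=1]\big)$;
- $U$, the number of groups with no pair;
- $U^*$, the number of groups with no wrong pair;
- $A$, the number of edges of $M$ neither of whose endpoints has a wrong pair.

Put $y=\max\{c-\epsilon,0\}$ and $z=h+y$.

**Lemma 4.4.** *The function $W$ is non-decreasing and has non-positive second differences. The functions $U,U^*,A$ are non-increasing and have non-negative second differences. Moreover,*
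$$0\le A\le h+c,\qquad U\le U^*\le U+c,\qquad U\ge\max\{h,c-A\},\tag{4}$$
$$W\ge U+\max\{c-A,0\}-dh,\tag{5}$$
$$W\ge-\tfrac32h\quad\text{whenever }h\le103.\tag{6}$$

*Proof.* Labeling a neighbor of $j$ raises $1-h_j$ by one and raises the indicator by at most one. The indicator is a sum of functions of the form $\mathbf 1[\boldsymbol t\subseteq\boldsymbol s]$, which have non-negative second differences. This proves the first claim. Each of $U,U^*,A$ is a constant minus a coverage function, which proves the second.

At least $(c-A)N$ correct pairs share their group with a wrong pair, and these groups are distinct. Also, $UN=hN+\sum_j\max\{u_j-1,0\}$. This gives the last inequality of (4), and the others are immediate. Inequality (5) follows from $WN\ge|\{j\mid u_j\ne1\}|-dhN$. Finally, for $h\le103$, expansion gives
$$\sum_j\max\{h_j-1,0\}\le\tfrac32hN,\tag{7}$$
which implies (6). $\square$

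**The function.** Fix smooth functions on $\mathbb R$ as follows:

- $\rho$ is non-increasing, with $\rho(t)=1$ for $t\le102$ and $\rho(t)=0$ for $t\ge103$.
- $\zeta$ is non-increasing, with $\zeta(t)=1$ for $t\le101$ and $\zeta(t)=0$ for $t\ge102$.
- $\theta\ge1$, with $\theta(t)=1$ for $t\le100.5$ and $\theta(t)\ge t$ for $t\ge101$.
- $\omega$ is convex, with $\omega(t)=0$ for $t\le0$ and $\omega(t)=2t-1$ for $t\ge1$. Thus $0\le\omega'\le2$ and $\omega(t)\ge2t-1$ everywhere.
- $\tau$ vanishes outside $[2,100]$. On that interval $0\le\tau(t)\le\frac72t-4$, and $\tau(t)=\frac72t-4$ on $[3,99]$.

These do not depend on $d$. We fix $d\ge\max\{512,\ 204\max_t|(t\zeta'(t))'|\}$, so that $d$ and $R$ are absolute constants. Define
$$\chi(t)=\int_t^\infty\rho(u)\,du,\qquad\mu(t)=t\int_0^t\frac{\tau(u)}{u^2}\,du,\qquad g(t)=\int_t^R\big(\mu(u)+\tfrac32u\rho(u)\big)\,du.$$
Then $t\mu'(t)=\mu(t)+\tau(t)$. Integrating by parts, we obtain the gap that drives the proof:
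$$R\mu(R)-2g(0)=\int_0^R\tau(t)\,dt-3\int_0^Rt\rho(t)\,dt\ \ge\ 16752-\tfrac32\cdot103^2>838.\tag{8}$$

For a small $\eta>0$, our objective is
$$f(\boldsymbol s)=\Psi:=\tfrac12(R^2-h^2+y^2)+\eta P,$$
where
$$P=\chi(z)W+g(z)+y\mu(z)-hG+\tfrac2d\,yz\,\zeta'(z)\,U^*,$$
$$G=\omega\big(A-U/d-\theta(h+c)\big)+\tfrac2d\,\zeta(z)U.$$
At $\boldsymbol s=\boldsymbol 0$ we have $h=z=R$ and $y=0$, so $f(\boldsymbol 0)=0$.

**Lemma 4.5.** *There is an absolute constant $\eta_0\in(0,1/100]$ such that $f$ is monotone $k$-submodular for all $0\le\eta\le\eta_0$.*

The proof is given in Appendix A.

### 4.3 Proof of the lower bound

Consider the function
$$f_0(\boldsymbol s)=\tfrac12(R^2-h^2)+\eta\big(\chi(h)W+g(h)-\tfrac2d\zeta(h)hU\big),$$
which does not depend on $\boldsymbol o$.

**Lemma 4.6.** *For every fixed $\boldsymbol s$, feasible or not, $\Pr_{\boldsymbol o}[f(\boldsymbol s)\ne f_0(\boldsymbol s)]\le2^{-\Omega(m)}$.*

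*Proof.* Let $E'$ be the set of edges between free elements and unused groups. By Hoeffding's inequality and Lemma 4.3, with probability $1-2^{-\Omega(m)}$ we have both $c\le\epsilon$ and $|M\cap E'|\le|E'|/d+\epsilon N$. Then $y=0$, and it suffices to show that $A-U/d\le\theta(h+c)$.

If $h+c\ge101$, this follows from (4). Otherwise, (7) gives $|E'|\le(U+\frac32h)N$. An edge counted by $A$ either lies in $E'$ or carries a correct pair of $\boldsymbol s$. Hence $A-U/d\le\frac{3\cdot101}{2d}+2\epsilon<1\le\theta(h+c)$. $\square$

*Proof of Theorem 4.2.* Set $\eta=\eta_0/B^2$. If $B>1$, add $B-1$ *filler* elements adjacent only to each group, and give each filler a uniform hidden label from its group. Define $\tilde h$ and $\tilde y$ for the fillers as we defined $h$ and $y$, but dividing by $(B-1)N$. Add $\frac12(R^2-\tilde h^2+\tilde y^2)$ to $f$ and $\frac12(R^2-\tilde h^2)$ to $f_0$.

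The added term is monotone $k$-submodular by the case $\eta=0$ of Appendix A, and Lemma 4.6 remains true by Hoeffding's inequality. Now $n=Bm$, and $\boldsymbol o$ is feasible. Let $C=R^2/2$ if $B=1$, and $C=R^2$ otherwise.

We first bound $f_0$ on a feasible $\boldsymbol s$. Let $X=\frac1N\sum_j\max\{u_j-1,0\}$, where $u_j$ does not count fillers. Feasibility forces $X\le(B-1)\tilde h$, where $\tilde h=0$ if $B=1$. Also, $WN\le|\{j\mid u_j\ne1\}|\le(h+2X)N$. Since $0\le\chi\le103$ and $g$ is non-increasing,
$$f_0(\boldsymbol s)\le C+\eta g(0)-\tfrac12(h^2+\tilde h^2)+103\eta\big(h+2(B-1)\tilde h\big)\le C+\eta g(0)+213\eta.\tag{9}$$
Here we maximized over $h$ and $\tilde h$, and used $\eta B^2\le1/100$.

Fix the algorithm's random bits and run it on $f_0$, cutting it off at its query limit. Count its output as one more query. By Lemma 4.6 and the union bound, if $\gamma'$ is small, the run on $f$ is identical with probability $1-2^{-\Omega(m)}$.

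The set $D$ from the run on $f_0$ is independent of $\boldsymbol o$ and has at most $rm$ pairs. So it contains at most $rm/K\le\epsilon N$ pairs of $\boldsymbol o$ in expectation. At the feasible vector $\boldsymbol o\setminus D$, we therefore have $\mathbf E[h+\tilde h]=O(\epsilon)$ and $z\ge R-\epsilon$. Hence
$$\mathbf E[f(\boldsymbol o\setminus D)]\ge2C+\eta R\mu(R)-O(\epsilon).\tag{10}$$

The function $f$ is bounded by an absolute constant. Averaging over $\boldsymbol o$ and the random bits, (8)–(10) give
$$\tfrac12\mathbf E[\mathrm{OPT}(D)]-\mathbf E[f(\boldsymbol s)]\ge(419-213)\eta-O(\epsilon)-2^{-\Omega(m)}\ge200\eta$$
when $\epsilon$ is a small enough multiple of $\eta$ and $m$ is large. Some fixed $\boldsymbol o$ attains this bound. As $\mathrm{OPT}=O(1)$ and $\eta=\eta_0/B^2$, the theorem follows. $\square$

## 5 Conclusions

Under the group size constraint, the optimal ratio tends to $1/2$ as the budgets grow, but it is strictly smaller for every fixed budget. We made no attempt to optimize the constant $\gamma$, which is tiny, and the true order of the deficit lies between $1/B^2$ and $\log B/B$.

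Under the individual size constraint, $1/2$ is attainable for all budgets once a constant number of elements per label is excepted. Whether these exceptions can be removed for small budgets remains open.

## References

[1] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

[2] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

[3] C. Chekuri, J. Vondrák, and R. Zenklusen. Submodular function maximization via the multilinear relaxation and contention resolution schemes. *SIAM J. Comput.*, 2014.

[4] S. Chen. A tight oracle threshold for $k$-submodular maximization. arXiv:2610.26677, 2026.

[5] S. Chen, S. Gao, Z. Jiang, and W. Yang. A combinatorial $(1/2-\varepsilon)$-approximation for $k$-submodular maximization under multiple knapsacks. arXiv:2610.24505, 2026.

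[6] I. R. Cohen and D. Wajc. Randomized online matching in regular graphs. In *SODA*, 2018.

[7] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

[8] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bull. Amer. Math. Soc.*, 2006.

[9] S. Iwata, S. Tanigawa, and Y. Yoshida. Improved approximation algorithms for $k$-submodular function maximization. In *SODA*, 2016.

[10] J. Lee, M. Sviridenko, and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.*, 2010.

[11] G. Nie, Y. Zhu, Y. Nadew, S. Basu, A. Pavan, and C. J. Quinn. Size-constrained $k$-submodular maximization in near-linear time. In *UAI*, 2023.

[12] N. Ohsaka and Y. Yoshida. Monotone $k$-submodular function maximization with size constraints. In *NIPS*, 2015.

[13] S. Sakaue. On maximizing a monotone $k$-submodular function subject to a matroid constraint. *Discrete Optim.*, 2017.

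[14] J. Ward and S. Živný. Maximizing $k$-submodular functions and beyond. *ACM Trans. Algorithms*, 2016.

[15] H. Zhou, L. Huang, and B. Wang. Improved approximation algorithms for $k$-submodular maximization via multilinear extension. In *ICLR*, 2025.

## A Proof of Lemma 4.5

Regard $\Psi$ as a smooth function of the independent variables $v=(h,c,y,W,U,U^*,A)$, with $z=h+y$. Let $\Omega$ be the convex set on which
$$h,U\ge0,\qquad0\le y\le c,\qquad A\le h+c,$$
and all coordinates are at most $3dR$ in absolute value. On $\Omega$, the first and second derivatives of $P$ are $O(1)$. Adding a pair changes $v$ by $O(1/N)$. All implicit constants below are absolute.

Suppose that the argument of $\omega$ is positive at a point of $\Omega$. Then $\theta(h+c)<h+c$, so $z\le h+c<101$ and $\zeta(z)=1$. Since $\omega'\le2$, it follows that $G$ is non-negative, convex in $U$, and non-decreasing in $U$. Consequently,
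$$\partial_W\Psi\ge0\quad\text{and}\quad\partial_U\Psi,\ \partial_{U^*}\Psi,\ \partial_A\Psi\le0\qquad\text{on }\Omega.\tag{11}$$

### A.1 Monotonicity

We show that $\Psi$ is non-decreasing along the segment from $v(\boldsymbol s)$ to $v(\boldsymbol s+a)$. Inequalities (4) and (5), as well as $c\le y+\epsilon$, hold on this segment by convexity. By Lemma 4.4 and (11), the changes in $W,U,U^*,A$ contribute non-negatively. It remains to consider $h,c,y$, and we scale derivatives by $N$.

**Case 1: $y$ increases.** Then $a$ is correct, and both $z$ and $h+c$ are constant. The derivative is
$$z+\eta\big(\mu(z)+G+\tfrac2dz\zeta'(z)U^*\big)\ge z-O(\eta z)\ge0.$$

**Case 2: $y$ is constant.** We have $\partial_cP=O(h)$ and $-g'(z)-y\mu'(z)=\frac32z\rho(z)-\tau(z)+h\mu'(z)$. So the derivative is at least $h-O(\eta h)+\eta S$, where
$$S=\rho(z)\big(W+\tfrac32z\big)-\tau(z)+\omega\big(A-U/d-\theta(h+c)\big)-\tfrac2d\,y\,\big(z\zeta'(z)\big)'\,U^*.$$
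It suffices to show that $S\ge-O(h)$. There are three ranges of $z$ to consider:

- Suppose that $z\in[2,100]$. Then $\rho(z)=1$, $\theta(h+c)=1$, and the last term vanishes. By (4), $(1-2/d)U\ge c-A-1$. Together with (5), this gives
$$W+\omega(A-U/d-1)\ge(U+c-A-dh)+(2A-2U/d-3)\ge2c-4-dh.$$
Since $c\ge z-h$ and $\tau(z)\le\frac72z-4$, we get $S\ge-(d+2)h$.
- Suppose that $z\in[101,102]$. Then $\rho(z)=1$ and $\tau(z)=0$. By the choice of $d$, the last term is at least $-U^*\ge-U-z-\epsilon$. By (5), $S\ge-dh$.
- Otherwise, both $\tau(z)$ and the last term vanish, and (5) gives $S\ge-dh$.

Hence $f$ is monotone when $\eta$ is small enough.

### A.2 $k$-submodularity

Let $a,b$ be pairs on distinct free elements of $\boldsymbol s$. Put $v=v(\boldsymbol s)$, $\xi_a=v(\boldsymbol s+a)-v$, and $\xi_b=v(\boldsymbol s+b)-v$. The point $v+\xi_a+\xi_b$ lies in $\Omega$, by Lemma 4.4 and $U\ge h\ge2/N$. Define
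$$J=\Psi(v+\xi_a+\xi_b)-\Psi(v+\xi_a)-\Psi(v+\xi_b)+\Psi(v).$$
This is the average of $\xi_a^\top\nabla^2\Psi\,\xi_b$ over the parallelogram.

We first assume that $v+\xi_a+\xi_b$ and $v(\boldsymbol s+a+b)$ have the same $y$-coordinate. They always agree in $h$ and $c$. Lemma 4.4 and (11) then give $\Delta_a\Delta_bf(\boldsymbol s)\le J$. There are two cases:

- Suppose that at most one of $\xi_a,\xi_b$ changes $y$. Then $J=(-1+O(\eta))/N^2<0$.
- Suppose that both change $y$. Then both pairs are correct, so $z$, $h+c$, $A$ and $U^*$ are constant on the parallelogram. Every term of $\Psi$ other than $-\eta hG$ is affine there. Let $\sigma_a,\sigma_b\ge0$ be the decreases of $U$ along $\xi_a,\xi_b$. Then
$$\xi_a^\top\nabla^2\Psi\,\xi_b=-\eta\Big(\frac{\sigma_a+\sigma_b}{N}\,\partial_UG+h\sigma_a\sigma_b\,\partial_U^2G\Big)\le0.$$

The two $y$-coordinates differ only when $a$ and $b$ are both correct and $\boldsymbol s$ has exactly $\epsilon N-1$ correct pairs. In this case, $y=0$ on the parallelogram, while $y=1/N$ at $\boldsymbol s+a+b$. Let $\bar v$ be $v(\boldsymbol s+a+b)$ with $y$ reset to $0$. At $\bar v$,
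$$\partial_yP=-\rho(h)\big(W+\tfrac32h\big)+\tfrac2d\,h\zeta'(h)\,(U^*-U)\le0$$
by (4) and (6). Therefore $f(\boldsymbol s+a+b)\le\Psi(\bar v)+(\frac12+O(\eta))/N^2$. Moreover, $\Psi(\bar v)\le\Psi(v+\xi_a+\xi_b)$ by Lemma 4.4 and (11). Hence
$$\Delta_a\Delta_bf(\boldsymbol s)\le J+\frac{1/2+O(\eta)}{N^2}=\frac{-1/2+O(\eta)}{N^2}<0.$$
By Theorem 2.1, $f$ is $k$-submodular. $\square$
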